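# The Price of a Tree: Exact Accuracy–Fairness Frontiers of Interpretable Restricted Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

FARE obtains certifiably fair representations by publishing the leaf of a decision tree. A tree can be fair in two ways: it can avoid proxies of the sensitive attribute, or it can combine proxies so that their effects cancel. We ask how much accuracy cancellation can buy. Suppose that every split reveals at least a fixed multiple as much about the sensitive attribute as about the label. We show that, at normalized unfairness $t$, the normalized advantage over guessing of a tree of depth $D$ is at most
$$t\Big[1+2(D-1)\tanh\frac{\ln(1/t)}{2(D-1)}\Big]\le t\ln(e/t).$$
One distribution attains this bound for all $t$ and $D$, although it admits a perfectly fair, Bayes-optimal encoder with three cells. On that distribution we also determine the frontier of feature-wise binning, $t(2-t)$, and of non-hierarchical rule sets, $\sqrt{t(2-t)}$. Five rules can therefore beat every tree by an unbounded factor. A version of the tree bound holds for all distributions, with a remainder measured by FARE's splitting criterion. As a by-product, we obtain the sharp total variation cut-and-paste inequality for communication protocols with any given number of messages.

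## 1 Introduction

In fair representation learning (FRL), a data producer transforms data so that every classifier trained on the result is fair (Zemel et al., 2013). FARE (Jovanović et al., 2023) makes this promise certifiable by using a *restricted encoder*, which has finitely many outputs. Its encoder is a decision tree, so each output also has a readable description. The authors observe a gap in accuracy, particularly in transfer, and ask for an analysis of other restricted encoders.

**Avoidance and cancellation.** Suppose that two features both increase with the sensitive attribute and that the label depends on their difference. Each feature is a proxy, but the difference may be perfectly fair. A tree must examine the features one at a time. It can try to arrange that evidence from one split is offset by evidence from the next. How well can this work, given unlimited data and an optimal search?

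**This work.** We answer this question exactly. Along the path to a leaf, the posteriors of the sensitive attribute and of the label are martingales. When all splits are proxies, the second is a martingale transform of the first. The accuracy–fairness frontier thus becomes an extremal problem for martingale transforms of a given length, which we solve. We then show that the hierarchy itself is costly: encoders whose cells are equally readable, but do not form a tree, do polynomially better.

**Main contributions.** Our results are:

- A sharp bound for tree encoders of every depth, and a distribution-free version in terms of the FairGini criterion (Theorem 4.3).
- Exact frontiers of grids, trees and rule sets on a common distribution (Theorem 4.4).
- The asymptotic frontier for a majority task, where a fair encoder has accuracy near $1$ and fair trees have accuracy near $1/2$ (Theorem 7.1).
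- A sharp cut-and-paste inequality in total variation (Corollary 7.2).

## 2 Related Work

**Limits of FRL.** Known tradeoffs concern arbitrary encoders and arise from unequal base rates or from changes of task (Zhao & Gordon, 2019; Lechner et al., 2021). Other limits come from finite samples (Gitiaux & Rangwala, 2020; Hore & Barber, 2026). In our examples the base rates are equal and the distribution is known, so the loss is due to the shape of the encoder alone.

**Fair trees.** Kamiran et al. (2010) introduced fairness-aware splitting, and Aghaei et al. (2019) and Jo et al. (2022) compute optimal fair trees. There only the *prediction* must be fair, so leaves of opposite bias may offset each other. An encoder publishes the *leaf*, and such offsets are lost. We know of no earlier frontier for this setting.

**Martingale transforms.** Logarithmic losses in $L^1$ are a classical consequence of the weak-type inequality, whose sharp form is due to Burkholder (1979). The closest work is Bañuelos & Osękowski (2015), who prove a sharp estimate of the form $t\ln(e/2t)$ for martingales of unlimited length. Up to an affine term, our special function with $\alpha=1$ is the one they use near the origin. Our unlimited-depth bound follows by their method, and our extremal tree resembles their extremal martingale. The new analytic step is a deformation of this function that yields the exact bound for every finite length.

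**Protocols and rectangles.** Martingales that move one coordinate at a time go back to Aumann & Hart (1986), and underlie the information-optimal AND protocol of Braverman et al. (2013). Bar-Yossef et al. (2004) prove the cut-and-paste lemma for Hellinger distance. The pinwheel is a standard rectangle partition that no protocol induces; see Kushilevitz (1992) for its role in privacy. We generalize it to attain the exact frontier of rule sets.

## 3 Background

**Unfairness and advantage.** Let $x$ be a feature vector, and let the sensitive attribute $s$ and the label $y$ be binary and non-constant. Put $c_s=2P(s=0)P(s=1)$, define $c_y$ likewise, and let
$$\sigma(x)=\frac{P(s=1\mid x)-P(s=1)}{c_s},\qquad \eta(x)=\frac{P(y=1\mid x)-P(y=1)}{c_y}.$$
Write $\sigma_B$ and $\eta_B$ for their conditional means on a set $B$. A restricted encoder publishes the cell $z$ of a finite partition. Its *unfairness* and *advantage* are
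$$\Delta=\mathbb E|\sigma_z|,\qquad A=\mathbb E|\eta_z|.$$
By Bayes' rule, $\Delta$ is the total variation distance between the laws of $z$ in the two groups. This is the largest demographic parity distance of a downstream classifier, and the quantity that FARE's certificate bounds. Similarly, $(1+A)/2$ is the best balanced accuracy for $y$.

**Grids, trees and rule sets.** A *box* is a conjunction of conditions on single features. A *rule set* is a partition into boxes. A *grid* bins each feature separately. A *tree* repeatedly splits a box along one feature into two boxes of positive probability. FARE represents each leaf by a point inside it, so its output identifies the leaf.

**FairGini.** FARE selects splits by the criterion $(1-\gamma)\,\mathrm{Gini}_y+\gamma\,(\frac12-\mathrm{Gini}_s)$. Splitting $B$ into $B'$ and $B''$, with relative masses $\omega$ and $1-\omega$, lowers its weighted value within $B$ by
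$$2\omega(1-\omega)\big[(1-\gamma)c_y^2(\eta_{B'}-\eta_{B''})^2-\gamma c_s^2(\sigma_{B'}-\sigma_{B''})^2\big].\tag{1}$$

## 4 Proxy Splits and Their Frontiers

We first formalize the situation in which proxies cannot be avoided.

**Definition 4.1.** Let $\kappa>0$. A split is *$\kappa$-proxy* if $|\eta_{B'}-\eta_{B''}|\le\kappa|\sigma_{B'}-\sigma_{B''}|$. The *excess* of a tree is the following sum over its splits:
$$\Gamma_\kappa=\sum_B P(B)\,\omega(1-\omega)\big[(\eta_{B'}-\eta_{B''})^2-\kappa^2(\sigma_{B'}-\sigma_{B''})^2\big]_+ .$$

Choose $\gamma$ so that $\kappa^2=\gamma c_s^2/((1-\gamma)c_y^2)$. By (1), the proxy splits are exactly those that do not improve FairGini. The excess is the total improvement from the other splits, divided by $2(1-\gamma)c_y^2$.

**Lemma 4.2 (Sources of proxy splits).**

(a) *Suppose that the features are independent, $\sigma=\sum_j\sigma_j(x_j)$ and $\eta=\sum_j r_j\sigma_j(x_j)$, with centered $\sigma_j$ and $|r_j|\le\kappa$. Then all splits are $\kappa$-proxy.*

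(b) *Suppose that $x$ has a log-supermodular density and both functions $\kappa\sigma\pm\eta$ are coordinatewise nondecreasing. Then all threshold splits are $\kappa$-proxy.*

*Proof.* In (a), a split on feature $j$ changes only the conditional mean of $\sigma_j$. For (b), nondecreasing functions are nonnegatively correlated under a log-supermodular density (Karlin & Rinott, 1980), and restricting to a box preserves log-supermodularity. Apply this to $\kappa\sigma\pm\eta$ and the indicator of the upper child. ∎

For example, take log-supermodular features on a compact box, and let $s$ follow a logistic model with positive coefficients. Then (b) holds, for some finite $\kappa$, for *every* task with Lipschitz $\eta$.

**The bound for trees.** For $0<t\le1$, let $\Phi_1(t)=t$ and, for $D\ge2$,
$$\Phi_D(t)=t\Big[1+2(D-1)\tanh\frac{\ln(1/t)}{2(D-1)}\Big].$$
As $D\to\infty$, these functions increase to $\Phi_\infty(t)=t\ln(e/t)$.

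**Theorem 4.3.** *Take any distribution, and let $R$ satisfy $\kappa|\sigma|+|\eta|\le R$ almost surely. Consider a tree with $\Delta\le\delta$, where $t=2\kappa\delta/R\in(0,1]$.*

(a) *If its depth is at most $D$ and its splits are $\kappa$-proxy, then $A\le\frac R2\Phi_D(t)$.*

(b) *With no assumption on its splits, $A\le\frac R2\Phi_\infty(t)+\sqrt{\Gamma_\kappa}$.*

If $s$ and $y$ are balanced, we may take $R=1+\kappa$. Part (b) says that any advantage beyond order $\delta\ln(1/\delta)$ must come from splits that improve FairGini.

**The two-proxy distribution.** Let $x_1,x_2$ be independent and uniform on $[-1,1]$, and let $\xi_j=\operatorname{sgn}x_j$. Let $s$ and $y$ be balanced, with
$$\sigma=\frac{\xi_1+\xi_2}2,\qquad\eta=\frac{\xi_1-\xi_2}2 .$$
We treat the features as categorical with arbitrarily many levels, so a side of a box may be any finite union of intervals. Lemma 4.2(a) applies, with $\kappa=R=1$.

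**Theorem 4.4.** *On the two-proxy distribution, for $t\in(0,1]$, the supremum of $2A$ subject to $2\Delta\le t$ is given by the middle column below.*

| Encoders | Exact frontier | Best accuracy at $\Delta\le0.05$ |
|---|---|---|
| Grids | $t(2-t)$ | 54.8% |
| Trees of depth at most $D$ | $\Phi_D(t)$ | 56.6% for $D=2$ |
| All trees | $t\ln(e/t)$ | 58.3% |
| Rule sets | $\sqrt{t(2-t)}$ | 60.9% |
| All restricted encoders | $1$ | 75% |

*The value $\Phi_D(t)$ is attained with $2D$ leaves. A rule set with five cells attains $\sqrt t$.*

The last row is immediate. Publishing $\eta(x)$ uses three cells, has $\Delta=0$, and has the largest possible advantage, $\mathbb E|\eta|=1/2$. The other rows are proved in Section 6.

## 5 Deriving the Bound for Trees

A *walk* is a martingale $(f_i,g_i)_{i=0}^D$ on a finite probability space with $f_0=g_0=0$ and $|f_i|+|g_i|\le2$. It is *subordinate* if
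$$g_i-g_{i-1}=r_i(f_i-f_{i-1}),$$
where $r_i\in[-1,1]$ is determined before step $i$.

Let $B_i$ be the node of a tree that contains $x$ after $i$ steps; the path stays put once it reaches a leaf. Then
$$f_i=\frac{2\kappa}R\,\sigma_{B_i},\qquad g_i=\frac2R\,\eta_{B_i}\tag{2}$$
is a walk, and it is subordinate when the splits are $\kappa$-proxy.

**The special function.** We use the coordinates $f=u+v$ and $g=u-v$, and put
$$M=\max(|u|,|v|)=\tfrac12(|f|+|g|).$$
For $m>0$ and $\alpha\in(0,1]$, define a continuous function on the plane by
$$U=\begin{cases}m-\dfrac{uv}m=m+\dfrac{g^2-f^2}{4m},&M\le m,\\[2mm] |g|-\alpha|f|\ln(M/m),&M\ge m.\end{cases}$$
Write $\alpha=\operatorname{sech}^2\theta$ with $\theta\ge0$, and let
$$\beta=\max_{\ell\ge0}\big(2\tanh(\ell/2)-\alpha\ell\big)=2\tanh\theta-2\theta\alpha .$$
Substituting $\ell=\ln a$ gives
$$2\,\frac{a-1}{a+1}-\alpha\ln a\le\beta\qquad(a\ge1).\tag{3}$$

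For $\alpha<1$, the mean of $U$ can increase along a subordinate walk. The idea is to charge each step a toll of $\beta\,\mathbb E|f|$, and then to choose $\alpha$ according to the number of steps. We need three lemmas.

**Lemma 5.1 (First and last step).** *The function $U$ is even and convex in $g$. Moreover:*

(a) *if $|g|\le|f|$, then $U\le\alpha m\,e^{(1-\alpha)/\alpha}$;*

(b) *if $M\le1$, then $|g|\le U+\alpha|f|\ln^+(1/m)$.*

*Proof.* For $g>0$, the derivative $\partial_gU$ equals $g/(2m)$ in the inner region and $1-\alpha|f|/(|f|+g)$ in the outer region. Both are nonnegative and nondecreasing. At the boundary, the second is at least $g/(|f|+g)=g/(2m)$. This proves convexity.

For (a) we may therefore assume $|g|=|f|=M$. Then $U=m$ for $M\le m$, and $U=M(1-\alpha\ln(M/m))$ for $M\ge m$. The maximum is at $M=me^{(1-\alpha)/\alpha}$ and has the stated value.

Part (b) is immediate in the outer region. In the inner region, $U\mp g=(m\mp u)(m\pm v)/m\ge0$. ∎

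**Lemma 5.2 (Toll for one step).** *Let $f'$ be a finitely valued random variable with mean $f$, and let $g'=g+r(f'-f)$ with $|r|\le1$. Then*
$$\mathbb E\,U(f',g')\le U(f,g)+\beta\,\mathbb E|f'|.$$

*Proof.* The left side is convex in $r$ by Lemma 5.1, so we may take $r=\pm1$. Then only one of $u,v$ moves. The function $U$ is invariant under swapping $u,v$ and under negating both. We may thus assume that $u$ moves and $v\ge0$. By scaling, let $m=1$.

Let $h(w)$ be the value of $U$ at $u=w$, and let $\bar v=\max(1,v)$. On $[-\bar v,\bar v]$, the function $h$ agrees with the affine function
$$L(w)=\begin{cases}1-vw,&v\le1,\\ v-w-\alpha(w+v)\ln v,&v\ge1.\end{cases}$$
For $|w|\ge\bar v$, put $a=|w|$ and $b=v\operatorname{sgn}w$. Then $|w+v|=a+b$ and
$$h=a-b-\alpha(a+b)\ln a,\qquad h''=\alpha(b-a)/a^2\le0 .$$
So $h$ is concave on each of the two outer rays. Hence $\min(h,L)$ is concave on $\mathbb R$: it equals $L$ in the middle, and on each ray it is concave and lies below $L$.

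We claim that
$$h(w)-L(w)\le\beta|w+v|\quad\text{for all }w.\tag{4}$$
Only the outer rays need checking, and there are three cases.

- If $v\le1$, then $h-L=(a-1)(1+b)-\alpha(a+b)\ln a$. Since $b\le1\le a$, we have $(1+b)(a+1)\le2(a+b)$. Now (3) gives (4).
- If $v\ge1$ and $w\ge v$, then $h-L=2(w-v)-\alpha(w+v)\ln(w/v)$. Apply (3) to $w/v$.
- If $v\ge1$ and $w\le-v$, then $h-L=-\alpha(a-v)\ln(av)\le0$.

By (4) and Jensen's inequality, the new coordinate $u'$ satisfies
$$\mathbb E\,h(u')\le\mathbb E\min(h,L)(u')+\beta\,\mathbb E|f'|\le h(u)+\beta\,\mathbb E|f'|.\qquad∎$$

**Lemma 5.3 (Arbitrary directions).** *For $\alpha=1$ and all real $f,g,a,b$, the function*
$$\tau\mapsto U(f+\tau a,g+\tau b)-\tau^2\,\frac{(b^2-a^2)_+}{4m}$$
*is concave.*

*Proof.* Let $S=|f|+|g|$. We have $\partial_gU=g/\max(2m,S)$ and
$$\partial_fU=-\frac f{\max(2m,S)}-\operatorname{sgn}(f)\ln^+\frac S{2m}.$$
So $U$ is $C^1$ apart from a concave kink along $\{f=0,\ |g|>2m\}$.

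In the inner region, the second derivative in direction $(a,b)$ is $(b^2-a^2)/(2m)$. In the outer region with $f,g>0$, it is
$$-\frac{2a(a+b)}S+\frac{f(a+b)^2}{S^2}\le\frac{b^2-a^2}S\le\frac{(b^2-a^2)_+}{2m}.$$
The other quadrants are symmetric. Lines that run along a boundary between regions are covered by continuity. ∎

**Applying the lemmas.** We show that every subordinate walk satisfies
$$\mathbb E|f_D|\le t\le1\quad\Longrightarrow\quad\mathbb E|g_D|\le\Phi_D(t).\tag{5}$$
This is clear for $D=1$. For $D\ge2$, choose
$$\theta=\frac{\ln(1/t)}{2(D-1)},\qquad m=t\,e^{-(1-\alpha)/\alpha}.$$
Since $|g_1|\le|f_1|$, Lemma 5.1(a) gives $U(f_1,g_1)\le\alpha t$. By Jensen's inequality, $\mathbb E|f_i|\le t$ for all $i$. So by Lemma 5.2, each of the remaining $D-1$ steps adds at most $\beta t$ to the mean of $U$. Lemma 5.1(b) now yields
$$\mathbb E|g_D|\le\alpha t+(D-1)\beta t+t\big[\alpha\ln(1/t)+1-\alpha\big]=t\big[1+(D-1)(\beta+2\theta\alpha)\big]=\Phi_D(t).$$
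Applying (5) to the walk (2) proves Theorem 4.3(a).

For part (b), take $\alpha=1$ and put $\Gamma=4\Gamma_\kappa/R^2$. Each binary split moves the walk along a line. Summing Lemma 5.3 over the splits gives $\mathbb E\,U(f_D,g_D)\le m+\Gamma/(4m)$. With $m=t+\sqrt\Gamma/2$, Lemma 5.1(b) gives
$$\mathbb E|g_D|\le t+\sqrt\Gamma+t\ln(1/t).$$
Multiplying by $R/2$ completes the proof of Theorem 4.3. ∎

## 6 Optimal Trees, Grids and Rule Sets

We now prove Theorem 4.4. For a box in the two-proxy distribution, let $u$ and $v$ be the conditional means of $\xi_1$ and $\xi_2$. Every rule set has
$$2\Delta=\mathbb E|u+v|,\qquad 2A=\mathbb E|u-v|.$$
We use one fact throughout. Suppose that a side of a box has mean $\sum_i\omega_i\mu_i$, a convex combination of values $\mu_i\in[-1,1]$. Then it can be cut into pieces with relative masses $\omega_i$ and means $\mu_i$. Indeed, give piece $i$ the relative masses $\omega_i(1\pm\mu_i)/2$ of positive and of negative points.

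**Trees.** The upper bounds follow from Theorem 4.3(a). For attainment, take levels $0=\lambda_0<\lambda_1\le\dots\le\lambda_D\le1$ and build the following *staircase*.

The root splits into $u=\pm\lambda_1$. We describe the positive branch; the negative one is its mirror image. After step $i$, one box in the branch is active, and its two means are $\lambda_i$ and $\lambda_{i-1}$. If $i<D$, split its side of mean $\lambda_{i-1}$ into a part of mean $-\lambda_i$, which gives a leaf, and a part of mean $\lambda_{i+1}$, which stays active. This tree has depth $D$ and $2D$ leaves.

The leaves that are split off have $u+v=0$. By the martingale property on each branch, $\mathbb E|u+v|=\lambda_1$, and the two boxes active after step $i$ have total mass $a_i=\lambda_1/(\lambda_i+\lambda_{i-1})$. Summation by parts gives
$$\mathbb E|u-v|=\sum_{i=1}^{D-1}2\lambda_i(a_i-a_{i+1})+a_D(\lambda_D-\lambda_{D-1})=\lambda_1\Big[1+2\sum_{i=2}^D\frac{\lambda_i-\lambda_{i-1}}{\lambda_i+\lambda_{i-1}}\Big].\tag{6}$$
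For $D\ge2$, the levels $\lambda_i=t^{(D-i)/(D-1)}$ make this equal to $\Phi_D(t)$. For $D=1$, take $\lambda_1=t$. Letting $D\to\infty$ gives the frontier of all trees.

**Grids.** Here $u$ and $v$ are independent and centered, so $\mathbb E|u|$ and $\mathbb E|v|$ are both at most $\mathbb E|u+v|\le t$. On $[-1,1]^2$ we have
$$|u-v|\le|u|+|v|-|uv|-uv.$$
Taking expectations gives $\mathbb E|u-v|\le1-(1-t)^2$. Equality holds when $u$ and $-v$ each equal $1$ with probability $t/2$ and $-t/(2-t)$ otherwise.

**Rule sets.** We give the upper bound for all additive models.

**Lemma 6.1.** *In the setting of Lemma 4.2(a), with $R$ and $t$ as in Theorem 4.3, every rule set with $\Delta\le\delta$ has $A\le\frac R2\sqrt{t(2-t)}$.*

*Proof.* Features remain independent within a box. So for $j\ne k$,
$$\mathbb E\big[(\sigma_j)_z(\sigma_k)_z\big]=\mathbb E[\sigma_j\sigma_k]=0,$$
and hence $\mathbb E\eta_z^2\le\kappa^2\,\mathbb E\sigma_z^2$. Put $F=2\kappa|\sigma_z|/R$ and $G=2|\eta_z|/R$. Then $\mathbb EG^2\le\mathbb EF^2$, $F+G\le2$ and $\mathbb EF\le t$. With the convention $0/0=0$,
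$$\frac{G^2}{2-F}\le F+\frac{G^2-F^2}2,$$
because this rearranges to $FG^2\le F(2-F)^2$. By Cauchy–Schwarz,
$$(\mathbb EG)^2\le\mathbb E\Big[\frac{G^2}{2-F}\Big]\,\mathbb E[2-F]\le\mathbb EF\,(2-\mathbb EF)\le t(2-t).\qquad∎$$

The matching construction uses a step that no tree can take.

**Lemma 6.2 (Weighted pinwheel).** *Let the first side of a box consist of a marked part $S$, with relative mass $p$ and mean $u^*$, and a remainder $N$ with mean $u^\circ$. Define $S',N',q,v^*,v^\circ$ likewise for the second side. For rational $\omega=k/n\in(0,1)$, the box can be partitioned into $S\times S'$ and $n^2$ further boxes, each with one of the two pairs of means*
$$\Big(\frac{\omega(1-p)u^\circ+pu^*}{\omega(1-p)+p},\ v^\circ\Big),\qquad\Big(u^\circ,\ \frac{(1-\omega)(1-q)v^\circ+qv^*}{(1-\omega)(1-q)+q}\Big).$$

*Proof.* Cut each of the four sets into pieces of equal mass and equal mean. Cut $N$ and $N'$ into $n$ pieces each, indexed by $\mathbb Z_n$. Cut $S$ into $S_0,\dots,S_{k-1}$, and $S'$ into $S'_k,\dots,S'_{n-1}$. For $i,j\in\mathbb Z_n$, let $a=(i+j)\bmod n$ and take the box
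$$(N_i\cup S_a)\times N'_j\quad\text{if }a<k,\qquad N_i\times(N'_j\cup S'_a)\quad\text{if }a\ge k.$$
Any two of $i,j,a$ determine the third. So every product $N_i\times N'_j$, $S_a\times N'_j$ and $N_i\times S'_a$ is covered exactly once. The means follow from the masses of the pieces. ∎

**Five rules.** Apply the lemma to the whole space with
$$p=q=\sqrt t/2,\qquad u^*=v^*=1,\qquad u^\circ=v^\circ=-\frac p{1-p},\qquad\omega=\frac12.$$
One cell has mass $p^2$ and means $(1,1)$. Up to order, the other four have means
$$(u,v)=\Big(\frac p{1+p},\,-\frac p{1-p}\Big).\tag{7}$$
Thus $2\Delta=4p^2=t$ and $2A=2p=\sqrt t$.

**The exact frontier.** Let $p<1/2$, and define $\mu\in(0,1)$ by $\mu^2=2p^2/(1-2p^2)$. Both means in (7) lie in $(-1,\mu)$. We may therefore apply the lemma again inside such a cell, now with $u^*=v^*=-1$ and $u^\circ=v^\circ=\mu$. The ratios of marked to unmarked mass are $(\mu-u)/(1+u)$ and $(\mu-v)/(1+v)$. Set
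$$\omega=\frac{1-\mu}{2\mu}\cdot\frac{\mu-u}{1+u},\qquad\omega'=\frac{1-\mu}{2\mu}\cdot\frac{\mu-v}{1+v}.$$
Both numbers are positive. They sum to $1$, because (7) gives
$$\frac1{1+u}+\frac1{1+v}=\frac{2-4p^2}{1-4p^2}=\frac2{1-\mu^2}.$$
If $\omega$ is rational, Lemma 6.2 produces only cells with means $(-1,-1)$, $(-\mu,\mu)$ and $(\mu,-\mu)$.

Do this in all four cells, swapping the features where needed. Since $\mathbb E(u+v)=0$, the cells with means $(-1,-1)$ have total mass $p^2$. Therefore
$$2\Delta=4p^2=t,\qquad2A=2\mu(1-2p^2)=\sqrt{t(2-t)} .$$

Finally, $\omega$ is a real-analytic function of $p\in(0,1/2)$. It is not constant, as its limits at the endpoints are $(\sqrt2-1)/(2\sqrt2)$ and $0$. Hence it is rational for a dense set of $p$. Approaching any budget from below through this set completes the proof of Theorem 4.4. ∎

## 7 Applications

**A majority task.** The logarithm also appears with ordinary binary features. Let $d$ be even and $x$ uniform on $\{\pm1\}^d$. Let $X_1$ and $X_2$ be the sums of the two halves of $x$. Let $s$ and $y$ indicate $X_1+X_2>0$ and $X_1-X_2>0$, with ties broken by independent fair coins.

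Publishing $\operatorname{sgn}(X_1-X_2)$ has accuracy $1-O(d^{-1/2})$. It is perfectly fair, since the symmetry $(X_1,X_2)\mapsto(-X_2,-X_1)$ preserves the output and exchanges the groups. Trees behave very differently.

**Theorem 7.1.** *As $\delta\to0$ with $\delta\sqrt d\to\infty$, the best accuracy on this task of a tree encoder with $\Delta\le\delta$ is*
$$\tfrac12+\big(\tfrac12+o(1)\big)\,\delta\ln(1/\delta).$$

The proof is in Appendix A.

**Cut-and-paste in total variation.** Let Alice and Bob hold bits $a,b\in\{\pm1\}$. They use private coins and exchange at most $D$ messages from finite alphabets. Let $\Pi_{ab}$ be the law of the transcript.

**Corollary 7.2.** *If $d_{TV}(\Pi_{++},\Pi_{--})\le t\in(0,1]$, then*
$$d_{TV}(\Pi_{+-},\Pi_{-+})\le\Phi_D(t)\le t\ln(e/t).$$
*The first bound is attained for all $t$ and $D$.*

*Proof.* Draw the bits independently and uniformly. Given any prefix of the transcript, they remain independent, say with means $u$ and $v$. Each message moves only one mean, so $(u+v,u-v)$ is a subordinate walk. By Bayes' rule, $\Pi_{ab}(z)=P(z)(1+au)(1+bv)$. The two distances are therefore $\mathbb E|u+v|$ and $\mathbb E|u-v|$, and (5) applies. The staircase is a protocol that attains the bound, with $|x_1|$ and $|x_2|$ as the private coins. ∎

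The Hellinger lemma of Bar-Yossef et al. (2004) gives only $\sqrt{t(2-t)}$. Our rule sets show that this is the best bound that follows from the product form of transcript probabilities alone.

**What FairGini sees.** On the two-proxy distribution, every rule set has $\mathbb E[uv]=0$. Its weighted FairGini value is thus
$$\tfrac12(1-\gamma)+\tfrac12(2\gamma-1)\,\mathbb E\sigma_z^2 .$$
The minimizers reveal nothing about $(\xi_1,\xi_2)$ when $\gamma>1/2$, and everything when $\gamma<1/2$. At $\gamma=1/2$, all rule sets tie. Even exact optimization of this criterion therefore cannot single out the interior of the frontier.

## 8 Limitations and Future Work

Our bounds are restrictive only when useful splits are also proxies. They are compatible with FARE's good empirical results, since real data can offer splits with positive excess. The bounds concern encoders that publish the leaf; merging leaves before publication can evade them.

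The frontier is exact in the depth. For $k\ge2$ leaves, our results place it only between $\Phi_{\lfloor k/2\rfloor}$ and $\Phi_{k-1}$. The upper bound for rule sets assumes independent features, and the pinwheel needs features with more than two values. We do not know whether rule sets beat trees on the majority task, or how to learn good rule sets efficiently.

## 9 Conclusion

When proxies cannot be avoided, cancellation gives a tree encoder only a logarithmic gain over feature-wise binning, and we have determined the optimum at every depth. On the same data, non-hierarchical rules achieve a polynomial gain, and a general encoder with three cells loses no accuracy at all. The cost comes from the shape of the partition, and a finite output space does not force it.

## A Proof of Theorem 7.1

Since $y$ is balanced, it suffices to show that the optimal advantage is $(1+o(1))\,\delta\ln(1/\delta)$.

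At a node $B$, let $N$ be the number of features queried so far. Let $u$ and $v$ be the sums of the queried features in the two halves, divided by $\sqrt d$. Put $f=u+v$ and $g=u-v$. Each query changes $f$ and $g$ by $\pm d^{-1/2}$, with a relative sign that is fixed before the query.

**Linearization.** Let $W_n$ be a sum of $n$ random signs. For an integer $k\ge0$,
$$\mathbb E\operatorname{sgn}(k+W_n)=P(-k<W_n\le k),$$
and this interval contains exactly $k$ integers with the parity of $n$.

Let $c=\sqrt{2/\pi}$ and fix $\rho\in(0,1)$. By the local central limit theorem, there is $b\in(0,1/4)$ with the following property. For all large $d$, every node with $|f|+|g|\le2b$ and $N\le2b^2d$ satisfies
$$(1-\rho)c|f|\le|\sigma_B|\le(1+\rho)c|f|,\qquad(1-\rho)c|g|\le|\eta_B|\le(1+\rho)c|g|.\tag{8}$$

**Pruning.** Call a node *exposed* if $|f|+|g|\ge b$ or $N\ge b^2d$. Prune a tree at the first exposed node on each path. For large $d$, all remaining nodes have $|f|+|g|\le2b$ and $N\le2b^2d$, so (8) holds. At the leaves of the pruned tree, orthogonality of martingale increments gives
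$$\mathbb Eg^2=\mathbb EN/d=\mathbb Ef^2\le2b\,\mathbb E|f|.$$
An exposed leaf has $2f^2+2g^2+N/d\ge b^2$. By Markov's inequality,
$$P(\text{exposed})\le10\,\mathbb E|f|/b.\tag{9}$$

**Upper bound.** Pruning does not increase $\Delta$. By (8), the pruned tree has $\mathbb E|f|\le\zeta:=\delta/((1-\rho)c)$. For small $\delta$ we have $\zeta\le b$, and (5) applied to $(f/b,g/b)$ gives $\mathbb E|g|\le\zeta\ln(eb/\zeta)$.

Undoing the pruning adds at most $P(\text{exposed})$ to the advantage. By (8) and (9),
$$A\le(1+\rho)c\,\zeta\ln(eb/\zeta)+\frac{10\zeta}b=\Big(\frac{1+\rho}{1-\rho}+o(1)\Big)\delta\ln(1/\delta).$$

**Lower bound.** Let
$$h=\Big\lfloor\frac{\delta\sqrt d}{(1+\rho)c}\Big\rfloor,\qquad H=\Big\lfloor\frac{b\sqrt d}4\Big\rfloor.$$
Eventually $1\le h<H$. Run the staircase with the levels $h/\sqrt d,(h+1)/\sqrt d,\dots,H/\sqrt d$. Implement each split by querying fresh features from the relevant half until $u$, or $v$, hits one of its two target values.

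Suppose first that the supply of features is unlimited. By optional stopping, the transition probabilities are those of the staircase. Hence $\mathbb E|f|=h/\sqrt d$, and (6) gives
$$\mathbb E|g|\ge\frac h{\sqrt d}\sum_{k=h+1}^H\frac1k\ge\frac h{\sqrt d}\big(\ln(H/h)-1\big).$$

Now prune at exposed nodes. The result queries at most $b^2d+1\le d/2$ features, so it is a valid tree. Pruning does not increase $\mathbb E|f|$, so (8) gives $\Delta\le\delta$.

The unpruned process has $|g|\le b$ throughout. By (9), pruning therefore lowers $\mathbb E|g|$ by at most $10h/\sqrt d$. Using (8) once more,
$$A\ge(1-\rho)c\,\frac h{\sqrt d}\big(\ln(H/h)-11\big)=\Big(\frac{1-\rho}{1+\rho}-o(1)\Big)\delta\ln(1/\delta).$$
Since $\rho$ was arbitrary, the theorem follows. ∎
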